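\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\rT}{\mathsf{T}}
\newcommand{\rH}{\mathsf{H}}
\newcommand{\rB}{\mathsf{B}}
\newcommand{\rE}{\mathsf{E}}
\newcommand{\rR}{\mathsf{R}}
\newcommand{\src}{\operatorname{src}}

\title{A Short Proof that Graph Neural Networks\\ Learn to Execute LOCAL Algorithms Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can training make a graph neural network (GNN) execute an algorithm without a single error? Fetrat Qharabagh, Back de Luca, Giapitzakis and Fountoulakis proved that it can, for every bounded-memory LOCAL algorithm on graphs of bounded degree, when the node update is an ensemble of infinite-width multi-layer perceptrons (MLPs). We give a short, self-contained proof of their theorem. On orthonormal training inputs whose labels sum to zero, the Neural Tangent Kernel (NTK) predictor is a positive multiple of the sum of the labels of the matching instructions. Two extra training examples therefore remove all interference between instructions, and a simulation with six one-line families of rules finishes the proof. The argument also improves the ensemble size from quadratic to logarithmic in the number of instructions.
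\end{abstract}

\section{Introduction}

A network that executes an algorithm reads its own output again and again, so one wrong bit can spoil the result. Guarantees for such networks must be exact. \citet{de2025learning} obtained exact guarantees for feedforward networks by training on individual instructions, called templates. \citet{fetrat2026learning} carried this approach to graphs. Their main theorem says that a GNN can learn any bounded-memory algorithm in the LOCAL model of distributed computation.

The obstacle in both works is interference. A template that does not match the input still contributes negatively to each output bit that it writes. If many templates write the same bit, which is called a collision, they can reverse its sign. The proof for LOCAL builds a simulator from twelve groups of templates, counts their collisions, and pads the dataset until the signal outweighs the interference. It then imports a sign theorem and an ensemble bound from the feedforward setting.

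In this work, we cancel the interference instead of bounding it. It is a multiple of the sum of all training labels, so a single example that never matches can make it vanish. A second example, which always matches, places the threshold between ``no template writes this bit'' and ``some template does''. With these two examples every list of instructions is learnable, and the simulator can be written down directly. The architecture and the hypotheses are unchanged. We use no lemma from either paper, only the Gaussian law that defines a trained infinite-width network.

\section{Related Work}

The closest work is \citet{fetrat2026learning}, whose Theorem~5.1, stated formally in their Appendix~D.4, is the result we reprove. We know of no other proof. The architecture, the machine model and the use of local IDs as message slots are theirs. The template encoding, the form of the predictor as a sum with two weights, and never-matching examples (with zero labels, as padding) come from \citet{de2025learning}. Our contributions are the choice of the two extra labels, the resulting logarithmic ensemble bound, and the shorter simulation.

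The other ingredients are known. The infinite-width model is due to \citet{jacot2018ntk} and \citet{lee2019wide}. Our variance bound is the covariance comparison of \citet[Proposition~2]{he2020bayesian}, which we reprove in the case we need. Centering labels is routine in regression, and \citet[Proposition~5.1]{lippl2024compositional} obtain a rescaled sum from a kernel predictor under a zero-mean assumption in a different task. Computing OR by thresholding a sum goes back to \citet{mcculloch1943logical}. Describing a Turing machine by local conditions on symbol, head and state bits is standard, as in \citet{cook1971complexity}.

More broadly, \citet{loukas2020what} relates the expressive power of GNNs to LOCAL, and \citet{wittig2026which} give conditions under which a small regularized training loss forces a GNN to approximate an algorithm on graphs of all sizes.

\section{Background and Notation}\label{sec:prelim}

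We write $[n]=\{1,\dots,n\}$, $\vect{e}_j$ for a standard basis vector, $\vect{1}$ for the all-ones vector, and $\vect{1}_S=\sum_{j\in S}\vect{e}_j$. Graphs have $n$ nodes and maximum degree at most $D$. The adjacency matrix $A$ includes self-loops, and $\mathcal{N}_u^+$ is the closed neighborhood of $u$. Each node has a \emph{local ID} in $[D^2+1]$, and distinct nodes within distance two have distinct local IDs. Greedy coloring provides such IDs. The models below are those of \citet{fetrat2026learning}.

\textbf{Distributed computation:} In the LOCAL model \citep{linial1992locality}, each node $u$ starts with a state and a message from each member of $\mathcal{N}_u^+$. In round $\ell\in[L]$ it computes, from its state and its received messages, a new state $\vect{h}_u^{(\ell)}$ and a message, which is delivered to all of $\mathcal{N}_u^+$.

\textbf{Local Turing machine:} This computation is done by a deterministic machine with $m$ tape cells, states $Q$, an alphabet $\Gamma$ consisting of a blank and at least one other symbol, and a transition function $\delta$ with $d=|\operatorname{dom}(\delta)|$ transitions. We allow head moves in $\{-1,0,1\}$.

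The set $\cI\subseteq[m]$ of \emph{input cells} consists of $P_{\mathrm{s.t.}}$ cells for the old state and $D^2+1$ slots of $P_{\mathrm{msg}}$ cells each. Slot $j$ holds the message from the member of $\mathcal{N}_u^+$ with local ID $j$, and is blank if there is none. Every cell $i\notin\cI$ starts with a fixed symbol $b_i$, possibly blank. Two \emph{output sections}, of lengths $P_{\mathrm{s.t.}}$ and $P_{\mathrm{msg}}$, receive the new state and the new message. Cells $1$ and $m$ are end markers and belong to neither the input nor the output. The machine starts on cell $1$ in state $q_s$. After $\tau\ge1$ steps it enters the halting state $q_h$ on cell $m$, and $\delta$ is undefined at $q_h$.

The original bounds are expressed through $L_\Gamma=|\Gamma|-1$ and
\begin{equation}\label{eq:nT}
n_T=2P_{\mathrm{s.t.}}L_\Gamma+(3D^2+4)P_{\mathrm{msg}}L_\Gamma+mL_\Gamma+md-m\ \ge\ m(|\Gamma|+d-2).
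\end{equation}

\section{The Neural Network Architecture}

Each node holds a feature vector in $\{0,1\}^k$. Its coordinates are partitioned into \emph{blocks}, whose sizes may depend on $|\Gamma|$ and $|Q|$ only. A \emph{template} is a configuration of one block, and it \emph{matches} a vector whose block is in that configuration. Given $k'$ templates, the encoder $\Psi_{\mathrm{Enc}}$ sends a feature vector to
\[
\vect{x}_S=\vect{1}_S/\sqrt{|S|}\in\RR^{k'},
\]
where $S$ is the set of matching templates. This set will always be nonempty. The training set has one example $(\vect{e}_j,\vect{y}_j)\in\RR^{k'}\times\RR^k$ for each template $j$.

Let $\hat\mu$ be the average of $K$ independently initialized infinite-width two-layer ReLU MLPs trained on this set (Appendix~\ref{app:ntk}). One iteration of the GNN maps the matrix $X$ of node features to
\begin{equation}\label{eq:gnn}
F(X)P_C+AF(X)P_M,\qquad F=\Psi_H\circ\hat\mu\circ\Psi_{\mathrm{Enc}}.
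\end{equation}
Here $F$ acts on each row, and $\Psi_H$ sends nonnegative entries to $1$ and negative entries to $0$. The matrices $P_C$ and $P_M$ project onto complementary sets of coordinates, the \emph{computation section} and the \emph{message section}.

\section{Learnability of the LOCAL Model}

We first state the result in words. Theorem~\ref{thm:main} gives the dependence on every parameter.

\begin{theorem}[Informal]\label{thm:informal}
Consider an $L$-round LOCAL algorithm with bounded states, messages and working memory, on graphs of maximum degree $D$. There is a training set with which the GNN in \eqref{eq:gnn} executes the algorithm exactly in $\mathcal{O}(L)$ iterations, with arbitrarily high probability. The size of the training set is linear in the state, message and memory sizes and quadratic in $D$. The ensemble size is logarithmic in these quantities, in $n$, and in the number of iterations.
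\end{theorem}

\begin{proof}[Proof outline]
We pass through programs made of rules of the form ``if these bits have these values, set those bits''.

\textbf{Simulation of LOCAL by rules.} Each input cell gets a buffer. When the machine halts, a node copies its outputs into the buffers it owns and restarts the machine. Aggregation delivers the messages, and the buffers are loaded while the machine takes its first step (Lemma~\ref{lem:sim}).

\textbf{GNN learnability of rules.} Each rule gets its own block, holding a copy of the bits it reads, and its label marks all copies of the bits it sets. We add an always-matching example with label $-\frac12\vect{1}$ and a never-matching example that makes the labels sum to zero. The mean output at a coordinate set by $N$ matching rules is then exactly $\alpha(N-\frac12)$, with $\alpha\ge1/(2\sqrt{k'})$. The variance of one MLP is at most $1/k'$. Each bit is therefore wrong with probability at most $e^{-K/32}$, and a union bound finishes the proof (Lemmas~\ref{lem:ntk} and~\ref{lem:learn}).
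\end{proof}

\section{Results}

The table gives the bounds for a fixed failure probability. Each of the last two rows implies the first. The last row shows that the two non-binary labels can be avoided, at the cost of one more paragraph of proof.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Dataset size $k'$ & Ensemble size $K$\\
\midrule
\citet{fetrat2026learning} & $\mathcal{O}(d\,n_T)$ & $\mathcal{O}(d\,n_T^2+d\,n_T\log(n\tau L))$\\
Theorem~\ref{thm:main} & $\mathcal{O}(n_T)$ & $\mathcal{O}(\log(n_T\,n\tau L))$\\
Proposition~\ref{prop:binary} (binary labels) & $\mathcal{O}(d\,n_T)$ & $\mathcal{O}(d\log(n_T\,n\tau L))$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Comparison with \citet{fetrat2026learning}.} There are three further differences.

\textit{(a) Collisions.} Lemma~\ref{lem:learn} has no hypothesis on collisions, so Theorem~\ref{thm:main} needs neither a collision count nor padding.

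\textit{(b) Iterations.} A round takes $\tau+1$ iterations. The original count of $\tau+4$ is recovered by idling.

\textit{(c) Feature dimension.} Copying bits raises $k$ from $\mathcal{O}(m(|\Gamma|+|Q|))$ by a factor $\mathcal{O}(|\Gamma|+d)$. It remains linear in $m$, and our blocks are no larger than the original tape-cell blocks. The original theorem asserts no bound on $k$.

\section{Limitations and Future Work}

We inherit infinite width, bounded degree, bounded memory, and an encoder designed for the algorithm. Since the proof gives each MLP a constant signal-to-noise ratio, it may be a useful starting point for explicit bounds at finite width.

\appendix

\section{Neural Tangent Kernel Theory Overview}\label{app:ntk}

Each MLP has the form $\Phi(\vect{x})=W_2\operatorname{ReLU}(W_1\vect{x})$, uses the NTK initialization, and is trained to convergence on the squared loss. For unit vectors $\vect{x},\vect{x}'\in\RR^{k'}$ with inner product $\rho$, its covariance kernel at initialization and its tangent kernel are, per output coordinate,
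\[
\cK(\vect{x},\vect{x}')=\frac{\rho(\pi-\arccos\rho)+\sqrt{1-\rho^2}}{2\pi k'},
\qquad
\Theta(\vect{x},\vect{x}')=\cK(\vect{x},\vect{x}')+\frac{\rho(\pi-\arccos\rho)}{2\pi k'}.
\]
Let $\cX$ be the list of training inputs, and suppose that $\Theta(\cX,\cX)$ is positive definite. For a fixed unit vector $\vect{x}$, put $\vect{w}=\Theta(\cX,\cX)^{-1}\Theta(\cX,\vect{x})$. At infinite width, the trained output $\Phi(\vect{x})$ is Gaussian, with mean and per-coordinate variance
\begin{equation}\label{eq:law}
\mu(\vect{x})=\sum_{j=1}^{k'}w_j\vect{y}_j,
\qquad
\Sigma(\vect{x})=\cK(\vect{x},\vect{x})-2\vect{w}^\top\cK(\cX,\vect{x})+\vect{w}^\top\cK(\cX,\cX)\vect{w}
\end{equation}
\citep[Theorem~2.2]{lee2019wide}. Here, as in \citet[Appendix~B]{fetrat2026learning}, a trained infinite-width MLP means a random function with this law.

\section{Proof of Theorem~\ref{thm:informal}: Learnability of the LOCAL Model}

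\subsection{Rule Programs}

A \emph{rule program} has finitely many bits, each \emph{private} or \emph{shared}, and every node holds its own values of these bits. A \emph{rule} consists of a condition, which prescribes the values of some bits, and a collection of bits that it \emph{sets}. Every bit occurs in some condition. A rule \emph{fires} at a node if its condition holds there.

In one step, each node assigns $1$ to the bits set by at least one firing rule and $0$ to all other bits. Then each shared bit at each node $u$ is replaced by its sum over $\mathcal{N}_u^+$. A \emph{run} is a sequence of steps in which these sums never exceed $1$. This is the graph template matching framework of \citet{fetrat2026learning}, except that conditions may overlap freely.

\subsection{Simulation of the LOCAL Model}

\begin{lemma}\label{lem:sim}
For every local Turing machine there is a rule program with at most $m(3|\Gamma|+d+2)$ rules, each reading at most $|\Gamma|+|Q|$ bits, with the following property. On any graph of maximum degree at most $D$, started from an encoding of each node's local ID, initial state and initial messages, the program has a run in which designated bits of each node $u$ hold $\vect{h}_u^{(\ell)}$ after $\ell(\tau+1)$ steps, for every round $\ell$.
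\end{lemma}

\begin{proof}
A node \emph{owns} the cells of the old state and the cells of the slot numbered by its local ID. For $i\in\cI$, let $\src(i)$ be the corresponding output cell: the cell at the same offset in the new state if $i$ is a state cell, and in the new message if $i$ is a slot cell.

We group the bits into registers. Each cell $i\in[m]$ has a symbol $\rT_i\in\Gamma$ and a head register $\rH_i\in Q\cup\{0\}$, where $0$ means that the head is elsewhere. Each $i\in\cI$ also has a buffer $\rB_i\in\Gamma$ and an ownership bit $\rE_i$. The buffers of slot cells are shared, and everything else is private. Blank and $0$ are coded by all zeros, and the other values are coded one-hot. To write a value is to set the $1$-bits of its code. Thus writing a blank has no effect, and a register that is not written becomes blank or $0$. Let $\rR$ be the bit of $\rH_m$ that codes $q_h$. The rules are
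\begin{align*}
&\text{(own)} & \rE_i=1\ &\Longrightarrow\ \rE_i\gets1,\\
&\text{(load)} & \rB_i=\gamma\ &\Longrightarrow\ \rT_i\gets\gamma,\\
&\text{(keep)} & \rR=0,\ \rH_i=0,\ \rT_i=\gamma\ &\Longrightarrow\ \rT_i\gets\gamma,\\
&\text{(move)} & \rH_i=q,\ \rT_i=\gamma\ &\Longrightarrow\ \rT_i\gets\gamma',\ \rH_{i+\sigma}\gets q',\\
&\text{(send)} & \rR=1,\ \rE_i=1,\ \rT_{\src(i)}=\gamma\ &\Longrightarrow\ \rB_i\gets\gamma,\\
&\text{(restart)} & \rR=1\ &\Longrightarrow\ \rH_1\gets q_s,\ \rT_j\gets b_j\text{ for all }j\notin\cI.
\end{align*}
Here $\gamma$ ranges over $\Gamma$, the index $i$ ranges over the cells for which the named registers exist, and (move) ranges over the transitions $\delta(q,\gamma)=(q',\gamma',\sigma)$. There are at most $m+3m|\Gamma|+md+1$ rules, and none reads more than $1+|Q|+(|\Gamma|-1)$ bits.

Initially $\rE_i=1$ exactly when the node owns $i$, and (own) maintains this. Call a node \emph{ready} for a round if its registers $\rT,\rH$ show the machine's starting configuration for that round, except that for each $i\in\cI$ the input symbol is in $\rB_i$ and $\rT_i$ is blank. Start every node ready for round $1$. It suffices to show that if all nodes are ready for one round, then $\tau+1$ steps later they are ready for the next. The buffers of the state cells are then the designated bits.

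\emph{Steps $1,\dots,\tau$.} Until the machine halts we have $\rR=0$, so (send) and (restart) do not fire, and every step leaves the buffers blank. In step $1$, (load) puts the input on the tape, (move) performs the first transition on cell $1\notin\cI$, and (keep) preserves the remaining cells. So $\rT,\rH$ show the configuration after one transition. In each later step, (load) has no effect, (move) performs the next transition, and (keep) preserves the cells away from the head. After step $\tau$ every node has $\rH_m=q_h$, and hence $\rR=1$.

\emph{Step $\tau+1$.} Now (keep) and (move) do not fire, and (load) has no effect. Rule (restart) restores the head and the fixed symbols, and the input cells become blank. Rule (send) writes the new state into the state buffers and the new message into the buffers of the node's own slot. All other buffers are blank. The members of $\mathcal{N}_u^+$ have distinct local IDs, so at most one of them writes into any slot. Summing over $\mathcal{N}_u^+$ therefore keeps all values binary, puts each message in its slot, and leaves the unused slots blank. Every node is ready for the next round.
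\end{proof}

\subsection{The GNN can Learn LOCAL}

\begin{lemma}\label{lem:ntk}
Train on $(\vect{e}_j,\vect{y}_j)_{j\in[k']}$, and let $S\subseteq[k']$ have size $s\ge1$. There is a number $\alpha\ge1/(2\sqrt{s})$ such that
\begin{equation}\label{eq:mean}
\mu(\vect{x}_S)=\alpha\Bigl(\sum_{j\in S}\vect{y}_j-\beta\sum_{j=1}^{k'}\vect{y}_j\Bigr),
\qquad \beta=\frac{s-1/\alpha}{k'+2\pi-1}.
\end{equation}
Moreover, for each coordinate $i$,
\begin{equation}\label{eq:tail}
\Pr\bigl[\Psi_H(\hat\mu(\vect{x}_S))_i\ne\Psi_H(\mu(\vect{x}_S))_i\bigr]\le\exp\bigl(-Kk'\mu(\vect{x}_S)_i^2/2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Mean.} We have $2\pi k'\,\Theta=g(\rho)$, where $g(\rho)=\pi\rho+2\rho\arcsin\rho+\sqrt{1-\rho^2}$. Here $g(0)=1$ and $g(1)=2\pi$. On $[0,1]$ we have $\arcsin\rho\ge\rho$ and $\sqrt{1-\rho^2}\ge1-\rho^2$, so $g(\rho)\ge1+\pi\rho$. Put $a=2\pi-1$ and $\alpha=(g(1/\sqrt{s})-1)/a\ge1/(2\sqrt{s})$. Then
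\[
2\pi k'\,\Theta(\cX,\cX)=aI+\vect{1}\vect{1}^\top,
\qquad
2\pi k'\,\Theta(\cX,\vect{x}_S)=a\alpha\vect{1}_S+\vect{1}.
\]
The matrix is positive definite, and it maps $\alpha(\vect{1}_S-\beta\vect{1})$ to
$a\alpha\vect{1}_S+\alpha\bigl(s-\beta(k'+a)\bigr)\vect{1}=a\alpha\vect{1}_S+\vect{1}$.
Hence $\vect{w}=\alpha(\vect{1}_S-\beta\vect{1})$, which gives \eqref{eq:mean}.

\emph{Variance.} For a standard Gaussian vector $\vect{z}$, both $\vect{z}^\top\vect{x}$ and $\vect{z}^\top\vect{x}'$ are positive with probability $(\pi-\arccos\rho)/(2\pi)$. So
\[
k'(\Theta-\cK)(\vect{x},\vect{x}')=\mathbb{E}\bigl\langle 1_{\{\vect{z}^\top\vect{x}>0\}}\,\vect{x},\ 1_{\{\vect{z}^\top\vect{x}'>0\}}\,\vect{x}'\bigr\rangle
\]
is a positive semidefinite kernel. The variance in \eqref{eq:law} is the quadratic form of $\cK$ on the points $(\vect{x},\cX)$, evaluated at $(1,-\vect{w})$. Replacing $\cK$ by $\Theta$ cannot decrease it. Using $\Theta(\cX,\vect{x})=\Theta(\cX,\cX)\vect{w}$, we get
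\[
\Sigma(\vect{x})\le\Theta(\vect{x},\vect{x})-\vect{w}^\top\Theta(\cX,\cX)\vect{w}\le\Theta(\vect{x},\vect{x})=1/k'.
\]
Thus $\hat\mu(\vect{x}_S)_i$ is Gaussian with mean $\mu(\vect{x}_S)_i$ and variance at most $1/(Kk')$. The one-sided Gaussian tail bound gives \eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:learn}
Consider a program with $r$ rules, each reading at most $b$ bits. There are an encoder on $k\le rb+1$ feature bits, with blocks of size at most $b$, and a training set of size $k'=r+2$ with the following property. Given any run of $t$ steps on $n$ nodes, the GNN in \eqref{eq:gnn} reproduces it from its initial values, one step per iteration, with probability at least $1-knt\,e^{-K/32}$.
\end{lemma}

\begin{proof}
For each rule $j$, make a block that holds a copy of every bit the rule reads, and let template $j$ be the configuration that its condition demands. The copies of shared bits form the message section. Add one more block, a single spare bit, with template $r+1$ equal to $0$ and template $r+2$ equal to $1$. A node's bits are represented by giving every copy its bit's value and giving the spare bit the value $0$. In such a representation, $S$ consists of the firing rules and $r+1$.

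For $j\le r$, let $\vect{y}_j\in\{0,1\}^k$ mark all copies of the bits that rule $j$ sets. Put
\[
\vect{y}_{r+1}=-\tfrac12\vect{1},\qquad \vect{y}_{r+2}=-(\vect{y}_1+\dots+\vect{y}_{r+1}).
\]
The labels sum to zero. If $N_i$ is the number of firing rules whose labels mark coordinate $i$, then \eqref{eq:mean} becomes
\[
\mu(\vect{x}_S)_i=\alpha\bigl(N_i-\tfrac12\bigr).
\]
So $\Psi_H(\mu(\vect{x}_S))$ has a $1$ exactly at the copies of bits set by a firing rule, and the spare bit stays $0$. Formula \eqref{eq:gnn} then sums each copy of a shared bit over $\mathcal{N}_u^+$ and leaves the other coordinates alone. With $\mu$ in place of $\hat\mu$, one iteration is therefore one step of the program.

Since $|\mu(\vect{x}_S)_i|\ge\alpha/2\ge1/(4\sqrt{k'})$, the bound in \eqref{eq:tail} is at most $e^{-K/32}$. The given run determines at most $nt$ inputs $\vect{x}_S$, which do not depend on the ensemble. By a union bound, with probability at least $1-knt\,e^{-K/32}$ the maps $\Psi_H\circ\hat\mu$ and $\Psi_H\circ\mu$ agree on all of them. On this event the GNN follows the run, by induction on the iterations.
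\end{proof}

\begin{theorem}[Learnability of the LOCAL model]\label{thm:main}
Let a LOCAL algorithm be computed by a local Turing machine as in Section~\ref{sec:prelim}. There are an encoder and a training set of size $k'=\mathcal{O}(n_T)$, depending only on the machine, such that the following holds for all $n,L\ge1$ and $\varepsilon\in(0,1)$, with an ensemble of size
\[
K=\mathcal{O}\bigl(\log(n_T\,n\tau L/\varepsilon)\bigr).
\]
For any $n$-node graph of maximum degree at most $D$ and any initial states and messages, with probability at least $1-\varepsilon$, the features of every node $u$ contain $\vect{h}_u^{(\ell)}$ after $\ell(\tau+1)$ iterations of \eqref{eq:gnn}, for all $\ell\le L$. The implied constants are absolute. The same statement holds with $\tau+4$ in place of $\tau+1$.

In particular, for every fixed $\varepsilon$, the $L$ rounds are simulated exactly in $(\tau+4)L$ iterations with
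\[
k'=\mathcal{O}\Bigl(d\bigl((P_{\mathrm{s.t.}}+D^2P_{\mathrm{msg}}+m)L_\Gamma+md+m\bigr)\Bigr),
\qquad
K=\mathcal{O}\bigl(d\,n_T^2+d\,n_T\log(n\tau L)\bigr),
\]
which is the theorem of \citet{fetrat2026learning}.
\end{theorem}

\begin{proof}
Discard the states that occur in no transition, so that $|Q|\le2d$. Apply Lemma~\ref{lem:learn} to the program of Lemma~\ref{lem:sim}, with $t=(\tau+1)L$ and $K=\lceil32\ln(knt/\varepsilon)\rceil$. Since $|\Gamma|\ge2$ and $d\ge1$, inequality \eqref{eq:nT} gives $r\le m(3|\Gamma|+d+2)\le9n_T$. Hence $k'\le9n_T+2$ and $k\le r(|\Gamma|+2d)+1=\mathcal{O}(n_T^2)$, and the bound on $K$ follows. To obtain $\tau+4$, first let the machine begin with three idle steps on cell $1$, which adds three states and three transitions.
\end{proof}

\subsection{Variants}

The proof of the theorem is complete. We end by showing that its conclusions survive if all labels must be binary, as they are in the original construction. This variant borrows the padding idea of \citet{de2025learning}.

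\begin{proposition}[Binary labels]\label{prop:binary}
Theorem~\ref{thm:main} holds with all labels in $\{0,1\}^k$, with $k'=\mathcal{O}(d\,n_T)$ and $K=\mathcal{O}(d\log(n_T\,n\tau L/\varepsilon))$. Its final assertion is unchanged.
\end{proposition}

\begin{proof}
In Lemma~\ref{lem:sim}, a bit is set by at most one (move) rule per transition and by at most three other rules. Put $c=d+4$, $p=\max\{r,16\}$ and $k'=4cp$. In Lemma~\ref{lem:learn}, replace the spare bit by $k'-r$ spare bits, each held at $0$ and forming a block with one template. Give $p$ of them the template $0$, which always matches, and the rest the template $1$, which never does. Label one never-matching template by $\vect{1}$ and the other new templates by $\vect{0}$.

Every coordinate $W_i$ of $\sum_j\vect{y}_j$ now lies in $[1,c]$. Also $p\le s\le2p$, so $1/\alpha\le2\sqrt{s}\le s/2$ and
\[
\frac1{16c}=\frac{p/2}{2k'}\le\beta\le\frac{2p}{k'}=\frac1{2c}.
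\]
By \eqref{eq:mean}, $\mu(\vect{x}_S)_i=\alpha(N_i-\beta W_i)$, where $1/(16c)\le\beta W_i\le1/2$. This is negative when $N_i=0$ and positive otherwise, with absolute value at least $\alpha/(16c)$. As $k'\alpha^2\ge k'/(8p)=c/2$, the bound in \eqref{eq:tail} is at most $e^{-K/(1024c)}$. We still have $k=\mathcal{O}(n_T^2)$, and the same union bound applies.
\end{proof}

\begin{remark}[One ensemble for all graphs]
The input $\vect{x}_S$ depends only on which rules fire. The union bound in Lemma~\ref{lem:learn} can therefore be taken over $2^r$ inputs instead of $nt$. With probability at least $1-\varepsilon$, one ensemble of size $\mathcal{O}(n_T+\log(1/\varepsilon))$ is then correct simultaneously for all admissible graphs, inputs and numbers of rounds.
\end{remark}

\begin{remark}[Unequal running times]
As in the original proof, the machine takes $\tau$ steps on every input. If $\tau$ is only its largest running time, use a second copy of the machine as a clock. Give it its own registers $\rT,\rH$ and its own rules (keep), (move) and (restart), start and restart it on a fixed input that takes $\tau$ steps, and read $\rR$ from it. When the first copy halts early, its head and the symbol in cell $m$ disappear, and (keep) preserves its outputs until $\rR=1$. This at most doubles the number of rules.
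\end{remark}

\end{document}
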